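# A Sharp Welch–Satterthwaite Approximation for Gram Matrices of High-Dimensional Normal Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang, Guo, Zhou, and Cheng bounded the error of the Welch–Satterthwaite approximation to one squared L²-norm. We extend their bound to all inner products of $q$ independent centered normal vectors with an arbitrary common covariance matrix $\Sigma$. The approximating law is a scaled Wishart law with the usual approximate degrees of freedom $d$. For every $\Sigma$ and every $q\le d-5$, we determine the total variation and Hellinger errors up to universal constants. When $q/d$ also stays away from 1, the order is $\min\{1,q^{3/2}(1/\sqrt{d^*}-1/\sqrt d)\}$, where $d^*=\operatorname{tr}^3(\Sigma^2)/\operatorname{tr}^2(\Sigma^3)$. As $q/d$ approaches 1, two explicit correction factors appear, and both are necessary. When $q\lambda_{\max}^2(\Sigma)/\operatorname{tr}(\Sigma^2)\to0$, we also obtain the limiting total variation error.

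**KEYWORDS:** Gram matrix; High-dimensional data; Total variation; Welch–Satterthwaite approximation; Wishart distribution.

## 1. Introduction

Many procedures for high-dimensional data use the observations only through their inner products. A basic example is the comparison of two mean vectors, based on samples of sizes $n_1$ and $n_2$ with a common $p\times p$ covariance matrix $\Sigma\ne0$. Building on Bai and Saranadasa (1996), Zhang et al. (2020) studied
$$T_{n,p}=(n_1n_2/n)\|\bar{\mathbf y}_1-\bar{\mathbf y}_2\|^2,\qquad n=n_1+n_2 .$$
For normal data, its null distribution is that of $T=\sum_r\lambda_rA_r$. Here $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma$ and the $A_r$ are iid $\chi_1^2$. Write $s_k=\operatorname{tr}(\Sigma^k)$ and
$$\beta=\frac{s_2}{s_1},\quad d=\frac{s_1^2}{s_2},\quad d^*=\frac{s_2^3}{s_3^2},\quad \delta=\frac1{\sqrt{d^*}}-\frac1{\sqrt d},\quad \Delta=\frac{\lambda_1^2}{s_2},\quad M=\frac{s_4}{s_2^2}.$$

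The Welch–Satterthwaite (W–S) approximation replaces $T$ by $\beta\chi^2_d$ (Satterthwaite 1946; Welch 1947). Let $f_T$ and $f_{\rm WS}$ be the densities of the standardized versions of these two variables. The main approximation result of Zhang et al. (2020, Theorem 6) is that, for $\Delta<1/10$ and $d>10$,
$$\|f_T-f_{\rm WS}\|_\infty\le0.1403\Big\{\Big[3+\frac{3.8578}{(1-10\Delta)^{5/2}}\Big]M+\Big[3+\frac{3.8578}{(1-10/d)^{5/2}}\Big]\frac1d\Big\}+0.7040\,\delta. \tag{1}$$

In effect, the approximation treats the data as spherical in dimension $d$, and (1) measures the cost of doing so for one squared norm. Multiple comparisons, studentized statistics, and distance-based tests involve many inner products at once. We therefore ask how many vectors can be treated as spherical simultaneously. The Gram matrix of $q$ independent $N_p(0,\Sigma)$ vectors is distributed as
$$W=\sum_{r=1}^p\lambda_rg_rg_r^\top,\qquad g_1,\dots,g_p\ \text{iid}\ N_q(0,I). \tag{2}$$
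Its W–S approximation is $R=\beta V_d$, where $V_\nu$ denotes a Wishart $W_q(\nu,I)$ matrix with real degrees of freedom $\nu>q-1$. The entries of $W$ and $R$ have the same means and covariances. The setting of (1) is the case $q=1$.

The main contributions are the following.

* Theorem 1 gives the exact order of the total variation distance between $W$ and $R$, for all $\Sigma$ and all $q\le d-5$. It needs no condition on $\Delta$ and has no counterpart of the terms $M$ and $1/d$ in (1). The upper and lower bounds match up to universal constants, even when $q/d\to1$.
* Theorem 2 gives the limiting value of this distance when $q\Delta\to0$.

As a complement, Proposition 1 gives an elementary density bound for $q=1$ that is smaller than (1) wherever (1) applies.

Two lines of earlier work are close to ours. The first concerns the W–S approximation itself. Its matrix form is due to Tan and Gupta (1983), and Bailly et al. (2026a) bounded its error for smooth test functions by Stein's method. For $q=1$, Bailly et al. (2026b) gave explicit Zolotarev and Kolmogorov bounds. If the eigenvalues lie within relative distance $\varepsilon\le1$ of $\beta$ and $d\ge6$, their Kolmogorov bound is $O(\varepsilon^{1/2}d^{-1/4})$. Theorem 1 gives $O(\varepsilon^2d^{-1/2})$ in total variation, though without an explicit constant.

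The second line concerns Gaussian approximation of $W$. For $\Sigma=I$ the threshold is $q^3\asymp p$ (Jiang and Li 2015; Bubeck et al. 2016). Rácz and Richey (2019) computed the limit in the critical window, and Chételat and Wells (2019) gave approximations to the Wishart law beyond it. For general $\Sigma$, the threshold for the off-diagonal part of $W$ is $q^3\asymp d^*$ (Eldan and Mikulincer 2020; Brennan, Bresler, and Huang 2022). Our results include situations in which both $W$ and $R$ are far from Gaussian, so they cannot be obtained by passing through a Gaussian matrix.

Section 2 states the results and Section 3 applies them to tests. Section 4 concludes, and the proofs are in the Appendix.

## 2. Main Results

For laws with densities $f$ and $g$, let $\mathrm{TV}=\frac12\int|f-g|$ and $H=\{\int(\sqrt f-\sqrt g)^2\}^{1/2}$, so that $\mathrm{TV}\le H\le\sqrt2$. The letters $c$ and $C$ denote positive universal constants. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ denote comparison up to such constants.

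### 2.1. Accuracy of the W–S Approximation to the Distribution of $W$

Since $\sum_r\lambda_r(\lambda_r-\beta)^2=s_3-s_2^2/s_1$, we have $\delta=\delta_-+\delta_+$, where
$$\delta_-=s_2^{-3/2}\sum_{\lambda_r<\beta/2}\lambda_r(\lambda_r-\beta)^2,\qquad \delta_+=s_2^{-3/2}\sum_{\lambda_r\ge\beta/2}\lambda_r(\lambda_r-\beta)^2 .$$
For $q<d$, set
$$\kappa=\frac d{d-q},\qquad \omega=\sqrt{1+\log\kappa},\qquad \eta=q^{3/2}\delta,\qquad \mathcal E=q^{3/2}(\kappa\delta_-+\omega\delta_+).$$
Because $1\le\omega\le\kappa$, we have $\eta\le\mathcal E\le\kappa\eta$.

**Theorem 1.** For every $\Sigma\neq0$ and every integer $1\le q\le d-5$,
$$c\min(1,\mathcal E)\le \mathrm{TV}(W,R)\le H(W,R)\le C\min(1,\mathcal E). \tag{3}$$
In addition, $\mathrm{TV}(W,R)\ge1-C\eta^{-2/3}$ whenever $\eta>0$.

The following consequence is immediate.

**Corollary 1.** Let $q$ and $\Sigma$ vary with $q\le d-5$ and $\limsup q/d<1$. Then $\mathrm{TV}(W,R)\to0$ if and only if $q^{3/2}\delta\to0$. If $q^{3/2}\delta\to\infty$, then $\mathrm{TV}(W,R)\to1$.

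*Remark 1.* We have $\eta^2=(q^3/d^*)(1-\sqrt{d^*/d})^2$. The first factor governs the Gaussian approximation. The second is the gain from the W–S approximation, and it can be arbitrarily small.

*Remark 2.* The factors $\kappa$ and $\omega$ have different sources. Small eigenvalues of $\Sigma$ push the smallest eigenvalues of $W$ away from zero. This is detected by $\operatorname{tr}(W^{-1})$ and produces $\kappa$. Unequal large eigenvalues make $d$ smaller than their number. This is detected by $\log\det W$ and produces $\omega$.

### 2.2. Limiting Value of the Approximation Error

Let $\Phi$ be the standard normal distribution function, and put
$$N=q(q^2+3q+4),\qquad \mu=\delta\sqrt{N/6}.$$

**Theorem 2.** Let $q$ and $\Sigma$ vary with $q\Delta\to0$. Then
$$\mathrm{TV}(W,R)=2\Phi(\mu/2)-1+o(1).$$

*Example 1.* Let half of the eigenvalues equal $1+\varepsilon$ and half equal $1-\varepsilon$, where $\varepsilon\to0$ and $p\varepsilon^2\to\infty$. Then $d\sim d^*\sim p$ and $\delta\sim\varepsilon^2/\sqrt p$. If $q\sim x(p/\varepsilon^4)^{1/3}$ with $x>0$ fixed, the error tends to $2\Phi(x^{3/2}/\sqrt{24})-1$. The Gaussian approximation already fails when $q\gg p^{1/3}$.

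*Example 2.* Take $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, as in Zhang et al. (2020, Example 1), with $\rho=p^{-\gamma}$ and $2/3<\gamma<1$. Then $d\sim d^*\sim p$ and $\delta\sim p^{3/2-3\gamma}$. For $q\le d-5$, the W–S error tends to zero exactly when $q=o(p^{2\gamma-1})$. The Gaussian threshold is again $p^{1/3}$.

### 2.3. The Density Bound for $q=1$

**Proposition 1.** If $\Delta<1/8$, then
$$\|f_T-f_{\rm WS}\|_\infty\le\frac{2\sqrt2}{3\pi}\,\frac{\delta}{(1-4\Delta)(1-8\Delta)} .$$
For $\Delta<1/10$, the right-hand side is strictly smaller than that of (1).

## 3. Application to Tests Based on Inner Products

Suppose the data are normal with common covariance $\Sigma$, and that the null hypothesis of equal means holds. Any $q$ orthonormal contrasts of the observations are iid $N_p(0,\Sigma)$, so their Gram matrix has the law (2). By Theorem 1, for $q\le d-5$,
$$\sup_{0\le\phi\le1}|\mathrm E\phi(W)-\mathrm E\phi(R)|\asymp\min(1,\mathcal E).$$
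The left-hand side is the largest error in the size of a test $\phi$ that is calibrated by $R$.

With $k$ groups and $q=k-1$, this covers all pairwise L²-norm statistics jointly. With $q=n-1$, it covers every function of the distances between observations. That includes the test of Zhang et al. (2020) with its estimated parameters. The reference law uses the true $\beta$ and $d$. The lower bound concerns the least favorable test, and a particular test may be approximated better.

## 4. Concluding Remarks

For normal data and $q\le d-5$, the quantity $\mathcal E$ determines how accurately $q$ vectors can be treated as spherical in dimension $d$. We have not computed the constants in (3). Nonnormal data, the remaining range $d-5<q<d+1$, and the limiting error when $q\Delta\not\to0$ are not treated here.

## Appendix. Technical Proofs

For the upper bound, we move three eigenvalues at a time, keeping $s_1$ and $s_2$ fixed, until the spectrum is almost flat. Lemma 4 bounds the speed of this path, and Lemma 2 handles almost flat spectra.

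Several ingredients are borrowed. Varying a few weights at a time is familiar from extremal problems for quadratic forms (Székely and Bakirov 2003). Laguerre expansions for matrix quadratic forms go back to Constantine (1966) and Shah (1970). The cubic statistic in Lemma 5 adapts the triangle statistics of Bubeck et al. (2016) and Eldan and Mikulincer (2020). Step 1 of Lemma 4 is the usual integration by parts of Malliavin calculus.

Except in Lemma 4, we rescale so that $\beta=1$. Put $v_\pm=d^{3/2}\delta_\pm$ and $v=v_-+v_+$. Then
$$s_1=s_2=d,\quad v=\sum_r\lambda_r(\lambda_r-1)^2=s_3-d,\quad \eta=v(q/d)^{3/2},\quad \mathcal E=(\kappa v_-+\omega v_+)(q/d)^{3/2}.$$
We also have $\Delta\ge1/d$, $\delta\le1$, $\mu\asymp\eta$, and
$$\textstyle\sum_{\lambda_r>2}\lambda_r^3\le4v. \tag{A.1}$$

For $S\succeq0$, let $L_X(S)=\mathrm E\exp\{-\operatorname{tr}(SX)/2\}$. Thus $L_W(S)=\prod_r\det(I+\lambda_rS)^{-1/2}$ and $L_{V_\nu}(S)=\det(I+S)^{-\nu/2}$. We write $\|\cdot\|_k$ for the $L^k$ norm, with the Frobenius norm inside for matrices. Finally, set
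$$Y_r=g_rg_r^\top-I,\qquad G_3=\sum_{r,s,t\ \rm distinct}\lambda_r\lambda_s\lambda_t\operatorname{tr}(Y_rY_sY_t).$$

**Lemma 1.** (a) Let $W_t\succeq0$, $0\le t\le h$, be random matrices such that $L_{W_t}(S)$ is continuously differentiable in $t$. Suppose that
$$\partial_tL_{W_t}(S)=\mathrm E[\Gamma_t\exp\{-\operatorname{tr}(SW_t)/2\}]$$
for all $S\succeq0$, where $\|\Gamma_t\|_2\le\gamma$. Then $H(W_0,W_h)\le2\gamma h$.

(b) If $\mathrm EF(X)^4+\mathrm EF(X')^4\le A^4$, then
$$|\mathrm EF(X)-\mathrm EF(X')|^2\le3A^2\,\mathrm{TV}(X,X')H(X,X').$$

*Proof.* (a) Let $P_t$ be the law of $W_t$ and let $\bar P=h^{-1}\int_0^hP_t\,dt$. Let $\mathcal A$ be the span of the functions $\exp\{-\operatorname{tr}(S\,\cdot)/2\}$ with $S\succ0$. By the Stone–Weierstrass theorem, $\mathcal A$ is uniformly dense in the continuous functions on the cone that vanish at infinity.

For $\psi\in\mathcal A$ we have $|\partial_tP_t\psi|\le\gamma(P_t\psi^2)^{1/2}$. Integrating and averaging gives $|P_t\psi-\bar P\psi|\le\gamma h(\bar P\psi^2)^{1/2}$. By density in $L^2(P_t+\bar P)$, this holds for all bounded Borel $\psi$. Hence $H^2(P_t,\bar P)\le\chi^2(P_t\|\bar P)\le\gamma^2h^2$, and the triangle inequality applies.

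(b) Two applications of the Cauchy–Schwarz inequality give
$$\Big\{\int F(f-g)\Big\}^2\le2\,\mathrm{TV}\int F^2|f-g|\le2\,\mathrm{TV}\cdot H\Big\{2\int F^4(f+g)\Big\}^{1/2}.\qquad\square$$

**Lemma 2.** Let $\nu\ge q+5$, $U=S(I+S)^{-1}$, and $B\sim\mathrm{Beta}(q/2,(\nu-q)/2)$. Suppose that, for a bounded sequence $(a_k)$,
$$L_X(S)=L_{V_\nu}(S)\exp\Big\{\sum_{k\ge1}\frac{a_k}{2k}\operatorname{tr}U^k\Big\}. \tag{A.2}$$
Then
$$H^2(X,V_\nu)\le\mathrm E\exp\Big\{\sum_{k\ge1}\frac{a_k^2}{2k}B^k\Big\}-1. \tag{A.3}$$
Suppose further that $j\in\{1,3\}$, that $a_k=0$ for $k<j$, and that $|a_k|\le\min(2,k\varepsilon)$ for some $\varepsilon\le1$. Then
$$H(X,V_\nu)\lesssim\varepsilon\,(q/\nu)^{j/2}\,\nu/(\nu-q). \tag{A.4}$$

*Proof.* For a partition $\pi$ of $k$, let $C_\pi$ be the zonal polynomial, and let $(x)_\pi=\prod_{(i,l)\in\pi}\{x+l-1-(i-1)/2\}$. We use two standard facts.

(i) For partitions with at most $q$ parts, there are polynomials $\ell_\pi$ that are mutually orthogonal under the law of $V_\nu$ and satisfy
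$$\mathrm E[\ell_\pi(V_\nu)e^{-\operatorname{tr}(SV_\nu)/2}]=C_\pi(U)L_{V_\nu}(S),\qquad \mathrm E\ell_\pi(V_\nu)^2=\frac{k!\,C_\pi(I_q)}{(\nu/2)_\pi}.$$
They are the Laguerre polynomials $\ell_\pi(w)=L_\pi^{(\nu-q-1)/2}(w/2)/(\nu/2)_\pi$ (Muirhead 1982, Section 7.6). For longer partitions, $C_\pi(U)=0$.

(ii) On symmetric functions, consider the inner product in which the products $p_\sigma$ of power sums are orthogonal, with $\langle p_\sigma,p_\sigma\rangle=\prod_i(2i)^{m_i}m_i!$ when $\sigma$ has $m_i$ parts equal to $i$. The $C_\pi$ form an orthogonal basis, and $k!\,C_\pi(I_q)=(q/2)_\pi\langle C_\pi,C_\pi\rangle$ (Stanley 1989; Macdonald 1995, Sections VI.10 and VII.2).

List the cells of $\pi$ row by row. The shift $l-1-(i-1)/2$ of the $m$th cell is at most $m-1$, and $(q/2+x)/(\nu/2+x)$ increases in $x$. For $\pi$ with at most $q$ parts, it follows that
$$\frac{(q/2)_\pi}{(\nu/2)_\pi}\le\prod_{m=0}^{k-1}\frac{q/2+m}{\nu/2+m}=\mathrm EB^k .$$

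Let $F_k$ be the part of degree $k$ of $\exp\{\sum_ia_ip_i/(2i)\}$. The definition of the inner product gives
$$\sum_k\langle F_k,F_k\rangle z^k=\exp\Big\{\sum_ia_i^2z^i/(2i)\Big\}.$$
Expand $F_k$ in zonal polynomials, drop the partitions with more than $q$ parts, and replace $C_\pi$ by $\ell_\pi$. This gives orthogonal functions $\ell_k$ with $\ell_0=1$ and $\mathrm E\ell_k^2\le\langle F_k,F_k\rangle\mathrm EB^k$.

If the right side of (A.3) is finite, then $\ell=\sum_k\ell_k$ converges in $L^2$. The series $\sum_kF_k(U)$ converges because $U$ has operator norm less than 1. By uniqueness of Laplace transforms, $\ell$ is the density of $X$ relative to $V_\nu$. Now (A.3) follows from $H^2\le\mathrm E\ell^2-1$.

For (A.4), let $A$ be the exponent in (A.3). If $1-B\ge\varepsilon/2$, then $A\le j\varepsilon^2B^j/\{2(1-B)^2\}\le6$. Otherwise $B>1/2$ and
$$A\le\tfrac12+2\sum_{k>1/\varepsilon}B^k/k\le C+2\log\{\varepsilon/(1-B)\}.$$
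In both cases $e^A-1\lesssim\varepsilon^2B^j(1-B)^{-2}$. Since $\nu-q\ge5$, the beta integral gives $\mathrm EB^j(1-B)^{-2}\lesssim(q/\nu)^j\nu^2/(\nu-q)^2$. $\square$

Note that $I+\lambda S=\{I-(1-\lambda)U\}(I-U)^{-1}$. Therefore $X=\sum_{r\in J}\lambda_rg_rg_r^\top$, with all $\lambda_r\le2$, satisfies (A.2) with
$$a_k=\sum_{r\in J}(1-\lambda_r)^k+\nu-|J|. \tag{A.5}$$

**Lemma 3.** Let $P=\sum c(\mathbf r)Y_{r_1}\cdots Y_{r_k}$, where the sum is over $k$-tuples of distinct indices. Put $m_k=q(q+2)\cdots(q+2k-2)$. Then
$$\|\operatorname{tr}P\|_2^2\le2k\,m_k\sum c(\mathbf r)^2,\qquad \|(P+P^\top)/2\|_2^2\le(k+1)m_{k+1}\sum c(\mathbf r)^2 .$$

*Proof.* Terms with different index sets are orthogonal. For a permutation $\pi$, let
$$w(\pi)=\mathrm E[\operatorname{tr}(Y_1\cdots Y_k)\operatorname{tr}(Y_{\pi(1)}\cdots Y_{\pi(k)})].$$
By the Cauchy–Schwarz inequality, $\|\operatorname{tr}P\|_2^2\le\sum c(\mathbf r)^2\sum_\pi|w(\pi)|$.

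Give each $Y_i$ two legs, its row index and its column index. The first trace defines a perfect matching $\mathcal M_0$ of the $2k$ legs. The formula
$$\mathrm E(Y_i)_{ab}(Y_i)_{a'b'}=1_{a=a',b=b'}+1_{a=b',b=a'}$$
offers two orientations for each factor. A choice of $\pi$ and of the orientations turns the second trace into a perfect matching $\mathcal M$ of the same legs. It contributes $q^{\mathrm{cyc}(\mathcal M)}$, where $\mathrm{cyc}(\mathcal M)$ counts the cycles of $\mathcal M\cup\mathcal M_0$.

Given $\mathcal M$, the factor $\pi(1)$ and its orientation determine the whole choice. So each $\mathcal M$ arises at most $2k$ times. By Wick's formula, $\sum_{\mathcal M}q^{\mathrm{cyc}(\mathcal M)}=\mathrm E|g_1|^{2k}=m_k$. This proves the first bound.

For the second, apply the first to $PY_0$ with an independent copy $Y_0$, and use $\|\operatorname{tr}(PY_0)\|_2^2=2\|(P+P^\top)/2\|_2^2$. $\square$

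Let $\mathrm E_S$ denote expectation after tilting by $\exp\{-\operatorname{tr}(SW)/2\}/L_W(S)$. Under $\mathrm E_S$, the $g_r$ are independent $N(0,(I+\lambda_rS)^{-1})$. With $y_\lambda=S(I+\lambda S)^{-1}$, we have
$$\mathrm E_S(-Y_r)=\lambda_ry_{\lambda_r}. \tag{A.6}$$

**Lemma 4.** There is a universal $c_0\in(0,1/260]$ with the following property. Suppose $\theta^2:=q\Delta\le c_0$, and let $b_1,b_2,b_3$ be the eigenvalues at three distinct indices. Then there is a function $G$ of $g_1,\dots,g_p$, not depending on $S$, such that
$$\mathrm E_SG=\operatorname{tr}(y_{b_1}y_{b_2}y_{b_3})\quad\text{for all }S\succeq0,\qquad \|G+s_2^{-3}G_3\|_2\lesssim\theta(q/s_2)^{3/2}.$$

*Proof.* The statement is unaffected by rescaling, so take $\lambda_1=1$. Then $\theta^2=q/s_2$, and the required error bound is $C\theta^4$. Choose disjoint index sets $J_1,J_2,J_3$ that avoid the three given indices and satisfy $40q\le\sum_{J_i}\lambda_r^2\le41q$. Let $J$ consist of all other indices with $\lambda_r>0$, again excluding the three given ones. Then $\sum_J\lambda_r^2\ge s_2-126q$.

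*Step 1: a crude representation.* Fix $i$ and let $M_k=\sum_{J_i}\lambda_r^kg_rg_r^\top$. Condition on all coordinates of the $g_r$ except the $l$th. The Schur complement $1/(M_2^{-1})_{ll}$ is then a Gaussian quadratic form. Its eigenvalues lie in $[0,1]$ and sum to at least $40q-(q-1)\ge40$.

Since $1+2tx\ge(1+2t)^x$ for $x\in[0,1]$ and $t\ge0$, the Laplace transform of this form is at most that of $\chi^2_{40}$. The same then holds for its negative moments. Hence $\|\operatorname{tr}M_2^{-1}\|_4\lesssim q$.

For $h_r=\lambda_rM_2^{-1}g_r$, Gaussian integration by parts gives
$$\mathrm E_S[(I+\lambda_rS)g_rh_r^\top]=\mathrm E_S[\nabla_{g_r}h_r^\top].$$
Summing over $r\in J_i$ yields $S=\mathrm E_SA_i$, where
$$A_i=-\Big(\sum_{J_i}\lambda_rY_r\Big)M_2^{-1}-\operatorname{tr}(M_2^{-1}M_3)M_2^{-1}-M_2^{-1}M_3M_2^{-1}.$$
Because $M_3\preceq M_2$, the Frobenius norm of $A_i$ is at most
$$\operatorname{tr}(M_2^{-1})\Big\{\Big\|\sum_{J_i}\lambda_rY_r\Big\|_F+2q^{3/2}\Big\}.$$
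Thus $\|A_i\|_2\lesssim q^{5/2}$. The same bound justifies the integration by parts: replace $M_2$ by $M_2+\epsilon I$ and let $\epsilon\downarrow0$, using dominated convergence.

Put $F_0=I$ and $F_j=y_{b_1}\cdots y_{b_j}$. Let $g_{(i)}$ be the vector attached to $b_i$. By independence, $Q_j=\prod_{i\le j}A_ig_{(i)}g_{(i)}^\top$ satisfies
$$\mathrm E_SQ_j=F_j,\qquad\|Q_j\|_2\lesssim q^{11},\qquad j=1,2,3.$$
These matrices involve no index in $J$.

*Step 2: expansion.* The identity $y_b=y_\lambda+(\lambda-b)y_\lambda y_b$ gives
$$F_j=y_\lambda\{F_{j-1}+(\lambda-b_j)F_j\}.$$
Let $K=4q$ and take distinct $r_1,\dots,r_K\in J$. Start from $F_3$. At stage $k$, apply the identity with $\lambda=\lambda_{r_k}$ to every term that has not yet reached $F_0$. Since $|\lambda-b_j|\le1$, the sum of the absolute values of the coefficients at most doubles at each stage. Therefore
$$F_3=\sum_{k=3}^K\alpha_k\prod_{i\le k}y_{\lambda_{r_i}}+\sum_{j=1}^3\alpha_j'\Big(\prod_{i\le K}y_{\lambda_{r_i}}\Big)F_j .$$
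Here $\alpha_k$ depends only on $r_1,\dots,r_k$, and $\alpha_3=1$, $|\alpha_k|\le2^k$, $|\alpha'_j|\le2^K$.

Average this identity over $r_1,\dots,r_K$, drawn successively from $J$ without replacement and with probabilities proportional to $\lambda_r^2$. All normalizing sums lie in $[s_2-130q,s_2]\subset[s_2/2,s_2]$. We obtain
$$F_3=\sum_{k=3}^K\sum_{\mathbf r}c_k(\mathbf r)\prod_{i\le k}\lambda_{r_i}y_{\lambda_{r_i}}+\sum_{j=1}^3\sum_{\mathbf r}c'_j(\mathbf r)\Big(\prod_{i\le K}\lambda_{r_i}y_{\lambda_{r_i}}\Big)F_j ,$$
where each coefficient is at most $\prod_i(4\lambda_{r_i}/s_2)$ in absolute value. In particular, $\sum c_k^2\le(16/s_2)^k$ and $\sum c_j'^2\le(16/s_2)^K$.

Let $P_j$ be the symmetric part of $\sum c_j'(\mathbf r)\prod_{i\le K}(-Y_{r_i})$, and define
$$G=\sum_{k=3}^K\sum_{\mathbf r}c_k(\mathbf r)\operatorname{tr}\prod_{i\le k}(-Y_{r_i})+\sum_{j=1}^3\operatorname{tr}(P_jQ_j).$$
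The matrices $y_\lambda$ are symmetric and commute. So (A.6) and independence give $\mathrm E_SG=\operatorname{tr}F_3$.

*Step 3: norms.* By Lemma 3, the $k$th term of $G$ has norm at most $\sqrt{2k}(12\theta)^k$. For small $c_0$, the terms with $k\ge4$ therefore contribute $O(\theta^4)$. By Lemma 3 and independence, the last sum has norm at most
$$Cq^{12}(12\theta)^{4q}\le(C\theta)^{4q}\lesssim\theta^4 .$$

Finally, $c_3(r,s,t)=s_2^{-3}\lambda_r\lambda_s\lambda_t\{1+O(\theta^2)\}$ for distinct $r,s,t\in J$. Extend $c_3$ by zero to all distinct triples. Since $\sum_{r\notin J}\lambda_r^2\le126q$,
$$\sum\{c_3(r,s,t)-s_2^{-3}\lambda_r\lambda_s\lambda_t\}^2\lesssim\theta^2s_2^{-3}.$$
By Lemma 3, the term $k=3$ is within $O(\theta^4)$ of $-s_2^{-3}G_3$. $\square$

For a symmetric matrix $w$, define
$$Z(w)=\frac{\operatorname{tr}(w-dI)^3-3(q+1)d\operatorname{tr}(w-dI)-Nd}{\sqrt{6Nd^3}} .$$

**Lemma 5.** For $d\ge q$, we have $\mathrm EZ(W)=\mu$ and
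$$\Big\|Z(W)-\mu-\frac{G_3}{\sqrt{6Nd^3}}\Big\|_2^2\lesssim\frac{qs_4}{d^2}+\frac{q^2s_6}{d^3}\le q\Delta+(q\Delta)^2 . \tag{A.7}$$
Moreover, $\|Z(W)-\mu\|_4^2\lesssim1+\eta^{4/3}$, $\mathrm EZ(R)=0$, and $\|Z(R)\|_4\lesssim1$.

*Proof.* We have $\mathrm EY_r^2=(q+1)I$. Put $Y_r'=Y_r^2-(q+1)I$. Expanding the cube of $W-dI=\sum\lambda_rY_r$, the numerator of $Z(W)$ becomes
$$G_3+3\sum_{r\ne s}\lambda_r^2\lambda_s\operatorname{tr}(Y_r'Y_s)+\sum_r\lambda_r^3\{\operatorname{tr}Y_r^3-3(q+1)\operatorname{tr}Y_r\}-Nd .$$
Since $\operatorname{tr}Y_r^3=(|g_r|^2-1)^3-(q-1)$, each expression in braces has mean $N$ and variance $O(q^5)$. In the double sum, terms belonging to different unordered pairs are orthogonal. Each trace there has mean zero and second moment $2\|Y_r'\|_2^2\lesssim q^4$. This gives the mean and (A.7).

By (A.1), $s_4\lesssim d+v^{4/3}$ and $s_6\lesssim d+v^2$. The middle expression in (A.7) is thus at most $C(1+q\delta^{4/3}+q^2\delta^2)\lesssim1+\eta^{4/3}$. Lemma 3 gives $\|G_3\|_2^2\lesssim Nd^3$. The $L^4$ bound follows from Gaussian hypercontractivity for polynomials of degree 6.

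For integer $d$, the claims about $R$ are the special case $\Sigma=I_d$. For real $d$, the $j$th moment of the numerator of $Z(V_d)$ is a polynomial in $d$ of degree at most $3j$, as one sees by differentiating $L_{V_d}$. Hence the mean vanishes identically. Lagrange interpolation at $\lceil d\rceil,\dots,\lceil d\rceil+12$ bounds the fourth moment by $Cq^6d^6$. $\square$

**Lemma 6.** Suppose $\theta^2=q\Delta\le c_0$. There are $t_0\in[0,\mu]$ with $t_0\lesssim\theta^3$, and laws $P_t$, $t_0\le t\le\mu$, such that $P_\mu$ is the law of $W$ and
$$H(P_t,P_{t'})\lesssim|t-t'|,\qquad H(P_{t_0},R)\lesssim t_0,\qquad P_t(Z-t)^2\lesssim1. \tag{A.8}$$
In the total variation norm of signed measures,
$$\Big\|P_s-P_{t_0}-\int_{t_0}^s(Z-t)P_t\,dt\Big\|\lesssim\theta s . \tag{A.9}$$

*Proof. Construction.* Take three eigenvalues with elementary symmetric functions $e_1,e_2,e_3$. Let $\bar b$ be their mean, and write their sum of squared deviations as $6\sigma^2$ with $\sigma\ge0$. A *move* keeps $e_1$ and $e_2$ fixed and lowers $e_3$ continuously to $\max\{0,(\bar b+\sigma)^2(\bar b-2\sigma)\}$.

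During a move, the roots of $x^3-e_1x^2+e_2x-e_3$ stay real and nonnegative, and the largest root does not increase. Thus $s_1$ and $s_2$ are unchanged, $\Delta$ does not increase, and $ds_3=3\,de_3$. The total decrease of $s_3$ is a continuous function of the triple. It vanishes only if the two largest entries are equal or the smallest is zero.

Repeatedly perform a move with the largest decrease. The decreases are summable. So at any limit point of the resulting spectra, no move has positive decrease. Apart from zeros, such a spectrum consists of $m$ copies of some $a$ and one value $b\in[0,a)$. Fix one limit point, with Gram matrix $W^\circ$ and with $v^\circ$ as its value of $v$.

Parametrize the path by $t=(s_3-d)\sqrt{N/(6d^3)}$, which decreases from $\mu$ to $t_0=v^\circ\sqrt{N/(6d^3)}$. Let $P_t$ be the law of the corresponding matrix $W_t$, with $W_{t_0}=W^\circ$.

*Speed.* During a move of $b_1,b_2,b_3$, the only changing factor of the Laplace transform is $\det(I+e_1S+e_2S^2+e_3S^3)^{-1/2}$. Hence
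$$\partial\log L/\partial s_3=-\operatorname{tr}(y_{b_1}y_{b_2}y_{b_3})/6 .$$
By Lemma 4, the hypothesis of Lemma 1(a) holds with $\Gamma_t=-G\sqrt{d^3/(6N)}$. Lemmas 3–5 give
$$\|\Gamma_t\|_2\lesssim1,\qquad\|\Gamma_t-\{Z(W_t)-t\}\|_2\lesssim\theta .$$
This proves the first bound in (A.8) over any finite number of moves.

In particular, $P_t$ converges in Hellinger distance as $t\downarrow t_0$. The limit is $P_{t_0}$, because a subsequence converges weakly to it. The third bound in (A.8) follows from Lemmas 3 and 5. For $\psi\in\mathcal A$ we have
$$|\partial_tP_t\psi-P_t\{(Z-t)\psi\}|\lesssim\theta\|\psi\|_\infty .$$
Integration and the density of $\mathcal A$ give (A.9).

*Endpoint.* From $s_1=s_2$ we get $ma(a-1)=b(1-b)$. Hence $b\le1\le a$, $m(a-1)^2\le1/16$, and $v^\circ\le1$. It follows that $t_0\lesssim(q/d)^{3/2}\le\theta^3$.

Write $x_r=1-\lambda_r$ for these $m+1$ eigenvalues. Then $d=\sum\lambda_r(2-\lambda_r)=m+1-\sum x_r^2$, so (A.5) with $\nu=d$ gives $a_k=\sum(x_r^k-x_r^2)$. Thus $a_1=a_2=0$ and $|a_k|\le\min(2,kv^\circ)$. Since $d\ge260q$, (A.4) gives $H(W^\circ,R)\lesssim v^\circ(q/d)^{3/2}\lesssim t_0$. $\square$

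**Proof of Theorem 1.**

*Step 1: almost flat spectra.* Suppose $v\le1/10$. Write $W=W_++D$, where $W_+$ collects the $m$ terms with $\lambda_r\ge1/2$. Put
$$\xi=\sum_{\lambda_r\ge1/2}(1-\lambda_r)^2,\qquad\tau=\sum_{\lambda_r<1/2}\lambda_r .$$
All $\lambda_r\le2$, so $v_+/2\le\xi\le2v_+$ and $v_-\le\tau\le4v_-$. From $d=\sum\lambda_r(2-\lambda_r)$ we obtain
$$\xi-2\tau\le m-d\le\xi,\qquad|m-d|\le8v<1. \tag{A.10}$$
In particular, $m\ge q+5$. We claim that, with $D$ independent of $R$,
$$H(W_+,R)\lesssim\omega v,\qquad H(W_+,V_m)\lesssim v,\qquad H(R+D,R)\lesssim\kappa\tau. \tag{A.11}$$

For the first bound, (A.5) with $\nu=d$ gives $a_1=\tau$ and $|a_k|\le10v$ for all $k$. We have $\mathrm E(1-B)^{-1}=(d-2)/(d-q-2)\le2\kappa$. By (A.3) and Jensen's inequality, $H^2\le(2\kappa)^{50v^2}-1$. Together with $H^2\le2$, this gives the bound.

For the second, take $\nu=m$. Then $|a_1|\le12v$ and $|a_k|\le(2v)^{k/2}$ for $k\ge2$. Apply (A.3) with $B\le1$.

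For the third, adding an independent matrix cannot increase $H$. Hence $H(R+D,R)\le\sum_{\lambda_r<1/2}H(R+\lambda_rg_rg_r^\top,R)$. In each summand (A.2) holds with $a_k=(1-\lambda_r)^k-1$, so (A.4) applies with $j=1$ and $\varepsilon=\lambda_r$.

*Step 2: upper bound.* If $q\Delta\le c_0$, Lemma 6 gives $H(W,R)\lesssim\mu\lesssim\mathcal E$.

Suppose $q\Delta>c_0$. If $\lambda_1>2$, then (A.1) gives $\eta\ge(q\Delta)^{3/2}/4\ge c$, and the bound is trivial. If $\lambda_1\le2$, then $q/d>c_0/4$ and $\mathcal E\asymp\kappa v_-+\omega v_+$. The bound is then trivial for $v>1/10$. For $v\le1/10$, (A.11) gives
$$H(W,R)\le H(W_+,R)+H(R+D,R)\lesssim\omega v+\kappa\tau\lesssim\mathcal E .$$

*Step 3: lower bounds from the cubic statistic.* Apply Lemma 5 and Chebyshev's inequality to the event $\{Z>\mu/2\}$. For $\eta\ge1$ this gives
$$1-\mathrm{TV}(W,R)\lesssim(1+\eta^{4/3})/\eta^2\lesssim\eta^{-2/3}.$$
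The resulting bound is trivial for $\eta<1$, so the last assertion of the theorem is proved.

In particular, $\mathrm{TV}\ge1/2$ once $\eta$ exceeds a universal constant. Below that constant, $Z$ has bounded fourth moments under both laws, and Lemma 1(b) gives $\eta^2\lesssim\mathrm{TV}\cdot H$. Since $H\le\sqrt2$ and $H\lesssim\kappa\eta$,
$$\mathrm{TV}(W,R)\gtrsim\min(1,\eta^2),\qquad\mathrm{TV}(W,R)\gtrsim\min(1,\eta)/\kappa .$$

Let $\kappa_0\ge2$ and $v_0\in(0,1/10]$ be universal constants, to be chosen below. The second inequality proves (3) when $\kappa\le\kappa_0$. When $\kappa>\kappa_0$ we have $q/d\ge1/2$, and the first inequality proves (3) if $v\ge v_0$.

It remains to treat $\kappa>\kappa_0$ and $v<v_0$. The constants in Steps 4–6 do not depend on $\kappa_0$ and $v_0$, provided $\kappa_0$ is large and $v_0$ is small. Put $f=m-q\ge5$. Then
$$q\ge5,\qquad m\asymp q,\qquad q/f\asymp\kappa,\qquad\mathcal E\asymp\kappa\tau+\omega\xi .$$
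Let $V=V_m$ be independent of $D$. Set $W'=V+D$ and $\rho=\mathrm{TV}(W',R)$. By (A.11),
$$\mathrm{TV}(W,R)\ge\rho-Cv. \tag{A.12}$$

*Step 4: the determinant.* The laws of $V_\nu$ form an exponential family with natural parameter $\nu/2$ and sufficient statistic $X_\nu=\log\det V_\nu$. By Bartlett's decomposition, $X_\nu$ is a sum of independent $\log\chi^2_{\nu-i+1}$ variables, $1\le i\le q$. For $|\nu-d|\le1$, therefore,
$$\operatorname{var}X_\nu\asymp\sum_i(\nu-i+1)^{-1}\asymp\omega^2,\qquad\partial_\nu\mathrm EX_\nu=\tfrac12\operatorname{var}X_\nu,$$
and the fourth cumulant is $O(1)$. Lemma 1(a) gives $H(V_\nu,R)\lesssim\omega|\nu-d|$.

If $m>d$, take $\nu=d+\min(m-d,1/\omega)$. Lemma 1(b), applied to $(\log\det-\mathrm EX_d)/\omega$, gives $\mathrm{TV}(V_\nu,R)\gtrsim\omega(\nu-d)$. The likelihood ratio is monotone, so this distance equals $\Pr(X_\nu>x)-\Pr(X_d>x)$ for some $x$. Moreover,
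$$\Pr(\log\det W'>x)\ge\Pr(X_m>x)\ge\Pr(X_\nu>x).$$
Thus in every case $\rho\gtrsim\min\{1,\omega(m-d)^+\}$. By (A.10),
$$\rho\ge c\min(1,\omega\xi)-C\omega\tau. \tag{A.13}$$

*Step 5: the inverse trace.* Let $g\sim N_q(0,I)$ be independent of $V$. By rotation invariance, $g^\top V^{-j}g$ is distributed as $|g|^2(V^{-j})_{11}$. Partitioning off the first row and column of $V$ gives
$$(V^{-1})_{11}\sim1/\chi^2_{f+1},\qquad(V^{-2})_{11}=(V^{-1})_{11}^2\{1+|V_{22}^{-1}V_{21}|^2\},$$
where $|V_{22}^{-1}V_{21}|^2\sim\chi^2_{q-1}/\chi^2_{f+2}$. So, with probability at least 0.95, both $g^\top V^{-1}g\ge c\kappa$ and $g^\top V^{-2}g\ge cq^2/f^3$.

Apply Markov's inequality to the total weight of the terms of $D$ for which this fails. With probability at least 0.9,
$$u:=\operatorname{tr}(V^{-1}D)\ge c\kappa\tau,\qquad\operatorname{tr}(V^{-2}D)\ge c\tau q^2/f^3 . \tag{A.14}$$
The inverse Wishart moment formulas (von Rosen 1988) give
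$$\mathrm Eu=\frac{\tau q}{f-1}\lesssim\kappa\tau,\qquad\operatorname{var}(\operatorname{tr}V^{-1})=\frac{2q(m-1)}{f(f-1)^2(f-3)}\lesssim\frac{q^2}{f^4}.$$

Let $F(w)=(f^2/q)(\mathrm E\operatorname{tr}V^{-1}-\operatorname{tr}w^{-1})$. Since $V^{-1/2}DV^{-1/2}\preceq uI$,
$$F(W')-F(V)\ge\frac{f^2}q\,\frac{\operatorname{tr}(V^{-2}D)}{1+u}\ge0 .$$
Combine this with (A.14) and the inequalities of Markov and Chebyshev. For a universal $A$, with probability at least 0.7 we have both $|F(V)|\le A$ and $F(W')-F(V)\ge c\min(1,\kappa\tau)$. Truncating $F$ to $[-A,A+1]$ and taking expectations gives $\mathrm{TV}(W',V)\gtrsim\min(1,\kappa\tau)$.

By Step 4 and (A.10), $\mathrm{TV}(V,R)\lesssim\min(1,\omega\xi)+\omega\tau$. Therefore
$$\rho\ge c\min(1,\kappa\tau)-C\min(1,\omega\xi)-C\omega\tau. \tag{A.15}$$

*Step 6: conclusion.* Adding a large multiple of (A.13) to (A.15) gives $\rho\ge c\min(1,\mathcal E)-C\omega\tau$. If $\tau\le\kappa^{-1/2}$, then $\omega\tau\le\omega\kappa^{-1/2}\min(1,\kappa\tau)$, and the last term is absorbed when $\kappa_0$ is large.

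Suppose instead that $\tau>\kappa^{-1/2}$. By (A.14), with probability at least 0.9,
$$\log\det W'\ge X_m+\log(1+u)\ge X_m+\tfrac13\log\kappa .$$
On the other hand, $|\mathrm EX_d-\mathrm EX_m|\lesssim v_0\log\kappa$, and both variances are $O(\log\kappa)$. Chebyshev's inequality for the event $\{\log\det>\mathrm EX_m+\frac16\log\kappa\}$ then gives $\rho\ge1/2$.

In both cases $\rho\ge c\min(1,\mathcal E)$. Finally, $v\lesssim\max(v_0,1/\omega)\min(1,\mathcal E)$. So the term $Cv$ in (A.12) is absorbed once $v_0$ is small enough and $\kappa_0$ is large enough. $\square$

**Proof of Theorem 2.** Since $q/d\le q\Delta\to0$, eventually $q\le d-5$, and $\kappa\to1$. By passing to subsequences, we may assume that $\mu\to\mu_\infty\in[0,\infty]$. Theorem 1 covers $\mu_\infty=0$ and $\mu_\infty=\infty$.

Otherwise, take the path of Lemma 6, and let $P_R$ be the law of $R$. Fix $A>0$ and restrict all measures to $\{|Z|\le A\}$. On this set, the measures $Q_s=e^{sZ-s^2/2}P_R$ satisfy
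$$Q_s-Q_{t_0}=\int_{t_0}^s(Z-t)Q_t\,dt .$$
By (A.8) and $t_0\to0$, we also have $\|Q_{t_0}-P_{t_0}\|\to0$ there. Multiplication by $Z-t$ has norm at most $A+\mu$. Hence (A.9) and Gronwall's inequality give
$$\sup_{t_0\le s\le\mu}\|(P_s-Q_s)1_{\{|Z|\le A\}}\|\to0. \tag{A.16}$$
Under $P_R$ and under every $P_s$, the set $\{|Z|>A\}$ has probability $O(A^{-2})$, uniformly along the sequence.

Let $Z_\infty$ be a weak limit point of the tight sequence $Z(R)$. Take total masses in (A.16), and then let $A\to\infty$ through continuity points. This gives $\mathrm Ee^{sZ_\infty}=e^{s^2/2}$ for $0<s<\mu_\infty$, so $Z_\infty$ is standard normal. Using (A.16) once more, at $s=\mu$,
$$\mathrm{TV}(W,R)\to\mathrm E\big(1-e^{\mu_\infty Z_\infty-\mu_\infty^2/2}\big)^+=2\Phi(\mu_\infty/2)-1.\qquad\square$$

**Proof of Proposition 1.** For real $t$, let $z=-it\sqrt{2/d}$ and
$$k(\lambda)=\lambda^{-1}\log(1+\lambda z)=\int_0^1\frac{z\,du}{1+u\lambda z}.$$
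Then $|k''|\le2|z|^3/3$. The logarithms of the two standardized characteristic functions differ by $-\frac12\sum\lambda_r\{k(\lambda_r)-k(1)\}$. Since $\sum\lambda_r(\lambda_r-1)=0$, Taylor's formula bounds this difference by $v|z|^3/6=\sqrt2\,\delta|t|^3/3$.

By concavity of the logarithm and $1/d\le\Delta$, both characteristic functions have modulus at most $(1+2\Delta t^2)^{-1/(4\Delta)}$. We also have $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$ and
$$\int_{\mathbb R}|t|^3(1+2\Delta t^2)^{-1/(4\Delta)}dt=\frac4{(1-4\Delta)(1-8\Delta)}.$$
Fourier inversion now gives the stated bound, which we write as $a(\Delta)\delta$.

For the comparison, note that $M\ge\Delta^2$ and $M\ge1/d^*\ge\delta^2$, so $M\ge\Delta\delta$. The right side of (1) therefore exceeds $b(\Delta)\delta$, where $b(x)=0.704+0.54x(1-10x)^{-5/2}$. Both $a$ and $b$ are increasing, so the following table completes the proof.

| Interval for $\Delta$ | 0–0.055 | 0.055–0.065 | 0.065–0.075 | 0.075–0.09 | 0.09–0.1 |
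|---|---|---|---|---|---|
| $a$ at the right end is at most | 0.69 | 0.85 | 1.08 | 1.68 | 2.51 |
| $b$ at the left end is at least | 0.70 | 0.92 | 1.18 | 1.99 | 16 |

$\square$
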